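# The decidability frontier for satisfiability of CI-nets over multi-sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $C^{\aleph_0}I$-nets of Diller and Hunter specify monotonic preferences over multi-sets of goods with unbounded multiplicities. Such a specification defines a preference relation only if it is satisfiable. Call a good *capped* if some precondition bounds its multiplicity from above. We prove that satisfiability of finite nets on $d$ goods, at most $\kappa$ of them capped, is decidable if and only if $d\le 3$ or $\kappa\le 2$. These are also exactly the cases in which one can compute a multi-set to which the search for an inconsistency may be confined.

The positive cases rest on an analysis of stateless walks in the quadrant whose steps have threshold guards. In particular, when the steps carry integer vectors as weights, the existence of a closed walk of weight zero is decidable. The same classification holds for structural termination of reset Petri nets. Our decision procedures come with no complexity bound.

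## 1. Introduction

CI-nets [3] describe preferences over sets of goods by means of ceteris paribus statements. The first question to ask about such a description is whether it is satisfiable, i.e. whether some strict order agrees with it. For CI-nets, as for general CP-nets, this question is PSPACE-complete [3, 8].

Diller and Hunter [4] extend CI-nets to multi-sets. They show that reasoning *confined* to the sub-multi-sets of a fixed $M$ reduces to reasoning about an ordinary CI-net. A net is satisfiable exactly when it is consistent under every confinement, but this criterion involves infinitely many tests. They leave open how to find an adequate $M$, and which classes of nets beyond the acyclic ones allow satisfiability to be established.

We settle the satisfiability question in terms of two parameters: the number of goods, and the number of *capped* goods, i.e. goods occurring in a precondition of the form "at most $a$" or "exactly $a$".

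**Theorem 1.** *Satisfiability of finite $C^{\aleph_0}I$-nets is*

1. *decidable for nets on at most three goods;*
2. *decidable for nets with at most two capped goods, the total number of goods being part of the input;*
3. *undecidable for nets on four goods of which three are capped.*

The closest earlier work concerns counter systems. Monotonicity makes a net behave like a lossy counter machine. Reachability from a given configuration, which corresponds to dominance, is decidable for these machines, and its complexity is known [6, 16, 17]. Satisfiability quantifies over all configurations and corresponds to *structural termination*, which Mayr [13] proved undecidable for lossy counter machines and reset Petri nets. Part 3 is an economical version of his result. It combines the budget counter of [13, 17] with the undecidability of periodicity for two-counter machines [2].

Our main contribution is parts 1 and 2. Dufourd, Jančar and Schnoebelen [5] proved that boundedness from a given marking is decidable with two resettable places. We know of no corresponding result for structural termination. In that problem two counters can be tested for zero, and all the others act as integer counters. Other decidable two-counter models restrict the tests to one counter [12] or impose symmetry [10], while integer counters have been studied in the absence of tests [1]. What we exploit is that a net has no control states. Far from the axes its steps commute, although near the axes they can encode states and force exponential growth. To avoid tracking many different scales, we work in a nonstandard model of arithmetic and show that a cycle there yields a genuine cycle.

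Section 2 gives the background, and Section 3 proves undecidability. Section 4 sets up the passage from nonstandard to standard objects, which Section 5 applies to walks in the quadrant. Section 6 reduces the two decidable cases to such walks. Section 7 gives the application to reset Petri nets, and Section 8 concludes.

## 2. Background: $C^{\aleph_0}I$-nets

We identify multi-sets on $d$ goods with vectors in $\mathbb N^d$. We write $e_i$ for the unit vectors and $\|\cdot\|$ for the maximum norm.

**Definition 1** (Nets [4]). A *statement* $P^+:u_1\vartriangleright u_2$ consists of a precondition $P^+$ and non-zero vectors $u_1,u_2\in\mathbb N^d$ with disjoint supports. The precondition is a conjunction of constraints $x_i\ge a$, $x_i\le a$ and $x_i=a$. A *net* is a finite set of statements. Good $i$ is *capped* if $x_i$ occurs in a constraint with $\le$ or $=$.

A net is *satisfiable* if some strict partial order $>$ on $\mathbb N^d$ extends strict inclusion of multi-sets and has $x+u_1>x+u_2$ for every statement and every $x\models P^+$.

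**Definition 2** (Flips). A *CI flip* is a move $x+u_1\leadsto x+u_2$ with $x\models P^+$. A *loss* is a move $x+e_i\leadsto x$. Both are called flips. A *cycle* is a non-empty sequence of flips that ends where it begins. A net is *c-consistent* w.r.t. $M$ if no cycle consists of sub-multi-sets of $M$.

An order satisfying the net must contain the transitive closure of the flips. Hence a net is satisfiable iff it has no cycle.

**Example 1.** Take the statements $x_2=0:e_1\vartriangleright 2e_2$ and $e_2\vartriangleright e_1$. Only the second good is capped. The net is unsatisfiable, as $(1,0)\leadsto(0,2)\leadsto(1,1)\leadsto(1,0)$.

A *linear set* has the form $b+P^*$, where $b$ is an integer vector and $P^*$ is the monoid generated by a finite set $P$ of *periods*. A *semilinear set* is a finite union of linear sets. Besides Dickson's lemma and the theorems of Gordan and Carathéodory on cones, we use three facts.

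**(F1)** The semilinear sets are, effectively, the Presburger definable sets [7]. The solutions in $\mathbb N^r$ of an integer system $\Phi v=b$ form a finite set plus the finitely generated monoid of solutions of $\Phi v=0$. The letter counts of a context-free language form an effectively semilinear set [15]. In particular, so do the triples (initial counter value, final counter value, transition counts) of the computations of a one-counter automaton.

**(F2)** For a fixed integer matrix $\Phi$, every $v\in\mathbb Q_{\ge0}^r$ is within distance $O(1+\|\Phi v\|)$ of some $v'\in\mathbb N^r$ with $\Phi v'=0$. To see this, round $v$ down and let $w,w'$ be the positive and negative parts of $\Phi v$. Write $(v,w,w')$ as a sum of generators of the monoid defined by $\Phi v=w-w'$. Then discard the generators whose last two components are not both zero.

**(F3)** Vectors in the plane of norm at most $c$ and with sum zero can be ordered so that all partial sums have norm at most $2c$ (the Steinitz lemma [9]).

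## 3. Undecidability for four goods

**Proposition 1.** *Satisfiability is undecidable for nets on four goods of which three are capped, even if all constraints are equalities.*

*Proof.* Let $\mathcal C$ be a deterministic two-counter machine. It is undecidable whether $\mathcal C$ halts from zero counters [14]. As in [2], we first build a machine $\mathcal D$, with counters $a$ and $b$, that has a periodic computation from some configuration iff $\mathcal C$ halts.

The machine $\mathcal D$ works in rounds. The counters of $\mathcal C$ are the exponents of $2$ and $3$ in $a$. An ordinary round blocks if $a=0$. Otherwise it simulates one instruction and then multiplies $a$ by $5$. Each multiplication or attempted division empties $a$ into $b$ and then $b$ into $a$. The round for the halting instruction empties both counters, sets $a=1$ and returns to the initial instruction.

From any configuration, $\mathcal D$ either blocks or reaches the beginning of a round with $b=0$. From then on each ordinary round increases the exponent of $5$. A periodic computation must therefore execute the halting round repeatedly, and after each execution it simulates $\mathcal C$ from the start. So $\mathcal D$ is as required.

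Number the states of $\mathcal D$. We may assume that each transition goes from a state $q$ to a state $q'\ne q$, and either updates the counters or tests one of them for zero. Take goods $a,b,c,z$. For a transition with update $(\Delta_a,\Delta_b)$ put
$$v=(\Delta_a,\ \Delta_b,\ q'-q,\ q-q'-\Delta_a-\Delta_b).$$
Let $u_1$ and $u_2$ be the negative and positive parts of $v$. Both are non-zero, because $v\neq0$ and its entries add up to zero. The precondition is $c=\min(q,q')$, together with $a=0$ or $b=0$ in the case of a test.

On the first three goods, the CI flips are exactly the transitions of $\mathcal D$, with $c$ holding the state. They preserve the total number of items, so a cycle contains no loss and gives a periodic computation. Conversely, a periodic computation gives a cycle if $z$ starts large enough. ∎

## 4. Reasoning about nonstandard cycles

The next lemma applies to nets, and equally to any other finitely presented systems whose cycles can be checked mechanically.

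**Lemma 1.** *Suppose that every member of a class that has a cycle in some model of Peano arithmetic (PA) really has a cycle. Then the existence of a cycle is decidable for that class.*

*Proof.* Search in parallel for a cycle and for a proof in PA that there is none. If there is no cycle, then no model has one, so a proof exists by Gödel's completeness theorem. If there is a cycle, then PA proves this and, being consistent, does not prove the opposite. ∎

Inside a model we use only elementary finite combinatorics. A reader who prefers not to check formalisability in PA may replace PA by a finite fragment of ZFC that proves the facts used. Such a fragment is consistent by reflection, and the proof of Lemma 1 is unchanged.

Fix a model $\mathfrak M$. Its natural numbers are either *standard* or *infinite*. Nets and other systems are always standard, whereas sequences of moves are coded in $\mathfrak M$ and may have infinite length. We write $a=O(b)$ and $b=\Omega(a)$ if $a\le cb$ for some standard $c$. We write $a\ll b$ if $ca<b$ for all standard $c$.

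For a standard semilinear set $S$, let ${}^*S$ be the set with the same bases and periods and with coefficients from $\mathfrak M$. The constructions in (F1) are effective and provably correct. So when they produce a set $S$ describing the standard objects of some kind, ${}^*S$ describes the objects of that kind in $\mathfrak M$. For sets that are not semilinear we use the following substitute.

**Definition 3** (Nearness). Let $X$ be a set of standard integer vectors. A vector $x$ of $\mathfrak M$ is *near* $X$ if there are a standard linear set $S$ of tuples $(x',\mu_1,T_1,\dots,\mu_r,T_r)$, with $r\ge0$, $\mu_j\ge1$ and $T_j\ge0$, and a non-decreasing function $F$ on the standard numbers, such that:

- every standard tuple in $S$ with $T_j\ge F(\mu_j)$ for all $j$ has $x'\in X$;
- some tuple in ${}^*S$ has $x'=x$ and $T_j\gg\mu_j$ for all $j$.

A semilinear $S$ serves as well, since we can pass to one of its linear components.

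**Lemma 2.**

1. *If some vector is near $X$, then $X\ne\emptyset$.*
2. *Let $x_i$ be near $X_i$ for $1\le i\le h$, with $h\geq 0$ standard. Let $Q$ be standard semilinear and $(x_1,\dots,x_h,y)\in{}^*Q$. Then $y$ is near the set of all $y'$ such that $(x_1',\dots,x_h',y')\in Q$ for some $x'_i\in X_i$.*
3. *If $X$ is closed under addition and $x$ is near $X$, then so is $Nx$ for every $N\ge1$ in $\mathfrak M$.*

*Proof.* (1) Number the pairs so that $\mu_1\le\dots\le\mu_r$ in the given tuple of ${}^*S$. All periods are non-negative in the coordinates $\mu_j$ and $T_j$. For each $j$, some period $p_j$ is positive in $T_j$ and zero in $\mu_1,\dots,\mu_j$. Otherwise every period contributing to $T_j$ would have coefficient at most $\mu_j$, giving $T_j=O(\mu_j)$.

Start from the base of $S$. Add $p_1$ until $T_1\ge F(\mu_1)$, then add $p_2$ until $T_2\ge F(\mu_2)$, and so on. Later additions preserve the earlier inequalities.

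(2) Take the product of the witnessing sets, impose $Q$, and project away the $x_i$.

(3) If $S=b+P^*$, use the set $S'=b+(P\cup\{b\})^*$. Then $N$ times the given tuple lies in ${}^*S'$. Consider a standard tuple of $S'$ that uses $b$ exactly $N'$ times, so that $N'\le\mu_j$ for all $j$. Distributing each period as evenly as possible, we write it as a sum of $N'$ tuples of $S$. In each summand the $j$-th pair $(\mu,T)$ satisfies $\mu\le\mu_j$ and $T\ge T_j/N'-c$, where $c$ depends only on $S$. So the function $\mu\mapsto\mu(F(\mu)+c)$ works for $S'$. ∎

**Lemma 3.** *Let $A$ be a standard finitely generated monoid with $X+A\subseteq X$, and let $o\in A$. Let $Y$ be a standard semilinear set such that each standard $y\in Y$ has $y+co\in X$ for some $c\in\mathbb N$. If $y\in{}^*Y$ and*
$$y=z+a+co,\qquad a\in{}^*A,\qquad c\gg1+\|z\|,$$
*then $y$ is near $X$.*

*Proof.* Let $S$ consist of the triples $(y,1+\|z\|,c)$ with $y\in Y$ and $y\in z+A+co$. Fix a standard $z$. Consider the coefficient vectors of those $a\in A$ for which $z+a+co\in X$ for some $c$. By Dickson's lemma this set has finitely many minimal elements. Since $X+A\subseteq X$, there is a single number $c_z$ such that every $c\ge c_z$ works for all these $a$.

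If $z+a+co\in Y$, then $a$ is among them by hypothesis. So we may take $F(\mu)=\max\{c_z:\|z\|\le\mu\}$. ∎

## 5. Walks in the quadrant

### 5.1. Definition & normal form

**Definition 4** (Planar systems). A *planar system* consists of a number $B\ge1$ and a finite set $\Sigma$ of *steps*. Each step $t$ has a displacement $\delta(t)\in\mathbb Z^2$ of norm at most $B$ and a guard $G_t\subseteq\mathbb N^2$ with $G_t+\delta(t)\subseteq\mathbb N^2$. Membership of $x$ in $G_t$ depends only on $\min(x_1,B)$ and $\min(x_2,B)$.

A *walk* is a sequence of consecutive moves $x\to x+\delta(t)$ with $x\in G_t$. Its *profile* $(p,p',n)$ lists its first point, its last point and the vector $n\in\mathbb N^\Sigma$ counting its steps. We extend $\delta$ linearly to such vectors.

Let $\mathcal P$ be the set of profiles of standard walks. It need not be semilinear.

**Example 2.** Allow the displacements $(-2,4)$ and $(4,-2)$ wherever they stay in the quadrant. Add a step $(1,1)$ guarded by $x_2=0$, and a step $(-1,-1)$ guarded by $x_1=1$ and $x_2\ge1$. In a walk from $(2,0)$, parity forces the last two steps to alternate. The step $(1,1)$ can be used any number of times, but its $k$-th use requires $x_1\ge2\cdot4^{k-1}$.

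We call a walk in $\mathfrak M$ *tame* if its profile is near $\mathcal P$. By Lemma 2(2), a concatenation of a standard number of tame walks is tame. So is any walk with profile in ${}^*Q$, where $Q\subseteq\mathcal P$ is standard semilinear. The aim of this section is to find sufficient conditions for tameness.

Let $V$ be the set of *free* steps, i.e. those whose guard contains $(B,B)$. Put $H=5B$. A point is *deep* if both its coordinates are at least $H$. The *corner* is the square $[0,2H)^2$.

Free steps between deep points can be *straightened*: if $p,p'$ are deep, $n\in\mathbb N^V$ and $\delta(n)=p'-p$, then some walk with profile $(p,p',n)$ stays within $4B$ of the segment from $p$ to $p'$. This follows by applying (F3) to the displacements minus their average.

**Definition 5** (Gates & legs). For $i\in\{1,2\}$, $0\le q<B$ and $s\ge0$, the *gate* with *side* $i$, *port* $(i,q)$ and *height* $s$ is located at
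$$(H,H)+se_i+qe_{3-i}.$$
A *visit* on side $i$ is a non-empty walk between gates of side $i$ that stays in the band $\{x_i\ge B,\ x_{3-i}<2H\}$. A *crossing* is a walk of free steps between gates of different sides. Visits and crossings are called *legs*. The *value* $(s,t,n)$ of a leg lists its entry height, its exit height and its step counts.

**Lemma 4.** *The values of the legs from a given port of side $i$ to a given port of side $j$ form a finite union of sets $K+P^*$, with $K$ and $P$ finite, as follows.*

1. *If $i\ne j$, one such set suffices, and $P$ generates all $(s,t,n)\in\mathbb N^2\times\mathbb N^V$ with $\delta(n)=te_j-se_i$.*
2. *If $i=j$, each $P$ consists of $(1,1,0)$ and of non-negative triples with $s=0$ or $t=0$.*

*Proof.* Part 1 follows from straightening and (F1).

For part 2, cut a visit at a point where $x_i$ is least, say $x_i=B+m$. Fix the other coordinate of this point, for which there are finitely many choices. Inside the band the guards do not depend on $x_i$. So the first half is described, independently of $m$, by a pair $(a,n')$, where $a$ is its descent in $x_i$. The second half is likewise described by a pair $(b,n'')$, where $b$ is its ascent. Both sets of pairs come from one-counter automata and are semilinear. The values are the triples
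$$(a+m+B-H,\ b+m+B-H,\ n'+n''),\qquad m\ge0,$$
that have non-negative heights and non-zero step counts. These last conditions are preserved by adding periods. By Dickson's lemma, imposing them only replaces each base by finitely many bases. ∎

We call these finitely many sets, together with their ports, *types*. Crossing types of the same direction are given the same periods. Every period satisfies $\delta(n)=te_j-se_i$, where $i$ and $j$ are the entry and exit sides. A period $(s,t,n)$ is

- a *source* if $s=0<t$;
- a *sink* if $s>0=t$;
- a *carrier* if $s,t>0$;
- *idle* if $s=t=0$.

By Lemma 4, carriers contain only free steps.

**Definition 6** (Runs). A *run* is a sequence of legs, alternately visits and crossings, each starting at the gate where the previous one ends. Each leg comes with a type and with an expression of its value as a base plus periods. The sequence of types is the *word* of the run.

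A *loose run* may also have *connectors* before, between and after its legs. A connector is a walk of free steps between two gates with the same port.

The profiles of the loose runs with a given standard word form a semilinear subset of $\mathcal P$. Hence a loose run with a standard number of legs is tame.

**Lemma 5.** *A walk that avoids the corner has the same profile as a concatenation of at most four tame walks and at most one run. If all its non-deep points have the same coordinate below $H$, then the run has at most one leg.*

*Proof.* A non-deep point outside the corner has one coordinate below $H$ and the other at least $2H$. Along a maximal stretch of non-deep points, the small coordinate is therefore always the same one. Such a stretch, extended by a deep neighbour at each end, is a visit.

Between these visits the walk makes free steps through deep points. Straighten these parts, and merge consecutive visits on the same side together with the parts between them. This gives the run.

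At each end there remain at most a walk of free steps between deep points and a walk inside a strip $\{x_i<2H\}$. The profiles of both kinds of walk form semilinear sets, by straightening and (F1). ∎

### 5.2. Strands & windows

We now regard height as a commodity that flows through a run. An *origin* of a run is either its *start*, or a type in its word together with a source of that type. A *terminus* is either its *end*, or a type in its word together with a sink of that type.

**Definition 7** (Strands). A *strand* assigns positive rational *masses* $m_1,\dots,m_g$ to $g\ge1$ consecutive gates of a run.

- In each leg between two of these gates, it uses a multiple $(m_h,m_{h+1},n)$ of one carrier.
- It begins at the start of the run, at the base of the preceding leg, or with a multiple $(0,m_1,n)$ of a source of that leg.
- It finishes at the end of the run, at the base of the following leg, or with a multiple $(m_g,0,n)$ of a sink of that leg.

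Its *size* is $\sum_h m_h$ and its *waist* is $\min_h m_h$. It is *integral* if all its masses and coefficients are integers.

The *vector* of a strand is its contribution to the profile. This consists of the step counts of the periods it uses, together with a shift of the first or last point if the strand begins at the start or finishes at the end. The shift is along the side of that gate, by the mass there.

The height of a gate is the sum of the exit components of the preceding leg, and also the sum of the entry components of the following leg. So we can repeatedly trace a strand and subtract its largest possible multiple. This gives a *decomposition* into strands that use up exactly the sources, sinks and carriers of the run. The masses at each gate add up to its height. If the run has $k$ legs, the masses at ends attached to bases total $O(k)$, and
$$\text{profile}=\sum\text{strand vectors}+\sum\text{idle periods}+O(k).\tag{1}$$

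A *window* for an origin $\sigma$ and a terminus $\tau$ is a non-empty sequence of consecutive gates with two properties. Its first gate follows a leg of the type of $\sigma$, or is the first gate of the run if $\sigma$ is the start. Its last gate precedes a leg of the type of $\tau$, or is the last gate of the run if $\tau$ is the end. In a loose run, the connectors play the role of the gates.

The next lemma says that a strand can always be moved to a shorter window. It depends on the absence of control states.

**Lemma 6.** *Consider an integral strand from $\sigma$ to $\tau$ with $g$ gates, and a loose run having a window for $(\sigma,\tau)$ with $g'\le g$ gates. If $\sigma$ is the start, assume that the two runs have the same first type; if $\tau$ is the end, the same last type. Then the vector of the strand can be added to the profile of the loose run, without changing its word or any height outside the window.*

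*Proof.* The kinds of leg recur with period four: visit on side 1, crossing, visit on side 2, crossing back. So $g\equiv g'\pmod4$, and the inner legs of the window accept the first $g'-1$ carriers of the strand. Add these carriers, and add the multiples of $\sigma$ and $\tau$ at the two ends.

For $h<g'$, this raises both ends of the $h$-th connector of the window by $m_h$. The last connector now starts $m_{g'}$ higher and finishes $m_g$ higher. The unused carriers consist of free steps with total displacement $(m_g-m_{g'})e_j$, where $j$ is the side of this connector. Add them to it and straighten. ∎

For fixed $\sigma$, $\tau$ and standard $g'$, an addition of this form is specified by a multiple of $\sigma$, a sum of carriers for each inner leg, a vector in $\mathbb N^V$ for the last connector, and a multiple of $\tau$. These data are subject only to homogeneous linear equations. So the additions form a standard finitely generated *window monoid*. Any rational strand from $\sigma$ to $\tau$ with at least $g'$ gates gives a non-negative rational solution of the same equations.

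We also need some simpler monoids of additions.

- $A_0$ consists of all $n\in\mathbb N^V$ with $\delta(n)=0$. These can be added to any connector.
- Let $\tau$ be a terminus with sink $(s,0,n_\tau)$ and entry side $j$. Then $A_\tau$ consists of the pairs $(a,n)\in\mathbb N\times\mathbb N^V$ with $\delta(n)=as\,e_j$. Such a pair adds $a$ copies of the sink to a leg of its type, and adds $n$ to the preceding connector. If $\tau$ is the end, we take $s=1$, add $n$ to the last connector, and raise the last point by $a$.
- For an origin $\sigma$, the monoid $A_\sigma$ is defined symmetrically.

We identify the elements of all these monoids with their effects on profiles when no confusion can arise.

### 5.3. Rich runs & thin walks

Given a number $L$, call a strand *short* if it has at most $L$ gates and neither of its ends is a base. Otherwise call it *long*. For a given decomposition, let $T_L$ be the total size of the long strands.

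**Definition 8** (Rich runs). A run with $k$ legs is *rich* if $T_L\gg k$ for some decomposition and some infinite $L$.

**Lemma 7.** *A rich run $\pi$ can be cut into two runs, one of which is tame, while the other is empty or omits a type occurring in $\pi$.*

*Proof.* We choose the tame part $\pi_1$ and then verify the hypotheses of Lemma 3 for it.

*Step 1: the cut.* The *candidates* are $\pi$ itself, the prefixes ending with the last occurrence of a type, and the suffixes beginning with the first occurrence of a type. There is a standard number of them. Decreasing $L$ does not decrease $T_L$. So we may assume that, in every candidate, the shortest window for any pair $(\sigma,\tau)$ has either a standard number of gates or more than $L$.

Put $T=T_L$, and call a quantity *negligible* if it is $\ll T$. Let $E$ be the sum of the first and last masses of the long strands.

- *Case I: $E$ is negligible.* Put $\pi_1=\pi$.
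- *Case II: $E=\Omega(T)$.* Bases account for only $O(k)$ of $E$, so some origin or terminus accounts for $\Omega(T)$. The argument is symmetric under reversal of runs, so assume it is a terminus $\tau$. If $\tau$ is the end, put $\pi_1=\pi$. Otherwise let $\pi_1$ be the prefix ending with the last leg of the type of $\tau$.

The rest of $\pi$ is as required. Restrict the strands to $\pi_1$, letting the truncated ones finish at its end. Every long strand of $\pi_1$ comes from a long strand of $\pi$. In Case II, the strands finishing at $\tau$ are unchanged.

*Step 2: the sets $X$ and $A$.* For each pair of an origin and a terminus having a window of standard length in $\pi_1$, fix a shortest one. Let $R$ be the standard regular language of the words that

- have the same first type, last type and set of types as $\pi_1$, and
- contain the types along each fixed window, including the adjoining legs, as a factor (as a prefix or suffix when the start or end is involved).

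Let $X\subseteq\mathcal P$ be the set of profiles of standard loose runs with word in $R$. Let $A$ be generated by the fixed window monoids, by $A_0$, by the monoids of all origins and termini of $\pi_1$, and by the idle periods of its types. Then $X+A\subseteq X$.

*Step 3: the profile $y$ of $\pi_1$.* We treat the terms of (1) in turn. The idle periods lie in ${}^*A$. A short strand is itself a window with at most $L$ gates, so its two ends have a fixed window that is no longer. By (F2), the sum of the short strand vectors is within $O(1)$ of ${}^*A$. It remains to treat the long strands.

In Case I their ends contribute $O(E)$. Their carriers add up to a vector of free steps with displacement $O(E)$. By (F2), this vector is within negligible distance of some $a^\circ\in{}^*A_0$. Every gate of a strand, except the first and the last, adjoins a crossing in which the strand uses a carrier. So some crossing carrier has total coefficient $\Omega(T)$ in the long strands. Let $\alpha\in\mathbb N^V$ be its step counts.

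In Case II, cut each long strand at a gate where its waist is attained. The strands with an end at a base have total waist $O(k)$. The others have more than $L$ gates, and so have total waist at most $T/L$. Thus the total waist is negligible.

Add up the second halves that finish at a given terminus. The sum satisfies the equation defining the monoid of that terminus, up to an error bounded by the total waist. By (F2), it is within negligible distance of that monoid. The same holds for the first halves with a given origin. It also holds for the halves attached to bases, with the monoid $A_0$ and a further error $O(k)$. Let $a^\circ\in{}^*A_\tau$ be the element obtained for the distinguished terminus $\tau$.

The long strands finishing at $\tau$ have last masses of total $\Omega(T)$. If the second half of such a strand uses fewer than four carriers, its last mass is at most a standard constant times its waist. These strands therefore contribute negligibly. Each of the others has, among its last four carriers, a crossing carrier in each direction, with coefficient at least a fixed standard fraction of its last mass. So there are two crossing carriers of opposite directions, with step counts $\alpha$ and $\beta$, that each have total coefficient $\Omega(T)$ in these second halves.

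In both cases, write $a^\circ$ in terms of the generators of its monoid. Let $o$ be the sum of the generators whose coefficients are not negligible. We obtain
$$y=z+a+co,\qquad a\in{}^*A,\qquad c=\Omega(T)\gg1+\|z\|.$$
In Case I, $o\in A_0$ and its support contains that of $\alpha$. In Case II, $o=(a_o,n_o)\in A_\tau$, where $a_o>0$ and the support of $n_o$ contains those of $\alpha$ and $\beta$.

If $\tau$ belongs to a crossing type, then its sink consists of free steps, so the effect of $o$ lies in $A_0$. From now on we count this situation as Case I. Let $U\subseteq V$ be the support of $o$ in Case I, and the support of $n_o$ in Case II.

*Step 4: the set $Y$.* Define a *pseudo-run* like a run, except that a crossing is now any vector in $\mathbb Z^V$ that has the correct displacement and is non-negative outside $U$. Let $Y$ be the set of profiles of pseudo-runs with word in $R$. We show that $Y$ is effectively semilinear, which also gives $y\in{}^*Y$.

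Write $\delta(\alpha)=\pm(-a_1,a_2)$ with $a_1,a_2>0$, and put $\eta(x)=a_2x_1+a_1x_2$. The class of $x\in\mathbb Z^2$ modulo $\mathbb Z\delta(\alpha)$ is determined by $\eta(x)$ and by $x_1\bmod a_1$. A class contains at most one gate with a given port. Whether it contains one, and whether the height of that gate is at least a given constant, depends only on $x_1\bmod a_1$, on $\eta(x)\bmod a_1a_2$, and on a comparison of $\eta(x)$ with a constant.

A one-counter automaton can therefore follow the class of the current point. It keeps $|\eta|$ in its counter, and keeps the sign, the residues and an automaton for $R$ in its state.

- For a crossing, it applies arbitrary free steps and formal inverses of steps of $U$. It then checks that the class contains a gate with the required port.
- For a visit, it chooses a base $(s_0,t_0,n_0)$ and applies some sinks. It checks that the height is still at least $s_0$, the surplus being the coefficient of $(1,1,0)$. It then applies the base, some sources and some idle periods.

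By (F1), the triples $(p,p',n')$ formed by the first gate, the last gate and the signed step counts of a computation make up a semilinear set. Each simulated crossing is correct up to an integer multiple of $\alpha$, and $\alpha$ is supported in $U$. The sum of these multiples is determined by the total displacement. Hence $Y$ consists of the triples $(p,p',n'+\ell\alpha)$ with $\ell\in\mathbb Z$ and $\delta(n'+\ell\alpha)=p'-p$. This set is semilinear.

*Step 5: repairing pseudo-runs.* Let $y'$ be the profile of a standard pseudo-run with word in $R$. We show that $y'+co\in X$ for some $c$. In Case I it suffices to add a large multiple of $o$ to each crossing.

In Case II, $\delta(n_o)$ is a positive multiple of $e_j$, where $j$ is the side of $\tau$. A suitable combination of $n_o$ with $\alpha$ or $\beta$ is a vector in $\mathbb N^U$ whose displacement is a positive multiple of $e_{3-j}$. So a gate on either side can be raised using steps of $U$. Moreover, for large $N$, the vectors $N\alpha+n_o$ and $N\beta+n_o$ have support exactly $U$. They still convert positive height on one side into positive height on the other, in the directions of $\alpha$ and $\beta$.

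Raise the first gate of the pseudo-run by means of an initial connector in $\mathbb N^U$. Carry the extra height through the visits by translation, and through the crossings by multiples of $N\alpha+n_o$ and $N\beta+n_o$. Finally absorb it with $\tau$, which is either the end or a sink of the final visit.

If the initial increase is sufficiently large and divisible, all multiples are integers and every crossing becomes non-negative. We get $y'+\lambda\in X$ for some $\lambda=(a',n')\in A_\tau$ with $n'\in\mathbb N^U$. For large $c$ we have $co-\lambda\in A_\tau$, and so $y'+co\in X$.

By Lemma 3, $y$ is near $X$. Since $X\subseteq\mathcal P$, the run $\pi_1$ is tame. ∎

**Lemma 8.** *Suppose that every sub-run of $\pi$ with an infinite number of legs is rich. Then $\pi$ is tame.*

*Proof.* We use induction on the standard number of types occurring in $\pi$. A run with a standard number of legs is tame. Otherwise apply Lemma 7, and then the induction hypothesis to the part that omits a type. ∎

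To verify richness we count short strands. The *shape* of a strand consists of its gates, its two ends and the periods it uses. It determines the strand up to a scalar factor, so strands of the same shape can be merged. A run with $k$ legs has at most $kC^L$ shapes of short strands, and the least integral strand of each shape has size at most $C^L$. Here and below $C$ denotes a standard constant, not always the same one. For every infinite $\rho$ there is an infinite $L$ with $L^L\le\rho$, and for every such $L$ we have $C^L\ll\rho$.

**Definition 9** (Thin walks). A walk is *thin* if there is an infinite $D$ such that no walk with the same profile leaves a point of norm at most $D$ twice.

Thinness depends only on the profile, and it passes to factors of a walk.

**Proposition 2.** *Every thin walk is tame.*

*Proof.* A thin walk makes only a standard number of steps that touch the corner, and single steps are tame. By Lemmas 5 and 8, it suffices to show that a thin run with an infinite number $k$ of legs is rich.

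Put $\rho=\min(k,D)$. Choose an infinite $L$ with $L^L\le\rho$ such that every shortest window has either a standard number of gates or more than $L$. Take a decomposition and merge the short strands of the same shape. From each short strand remove the largest possible integral strand. What remains is a run with the same word, whose heights total at most $T_L+kC^L$.

By Lemma 6 we can put the removed strands back on shortest windows, using one window for each pair of ends. The result is a loose run with the original profile. Apart from a standard number of gates, its heights still total at most $T_L+kC^L$.

This loose run has $\Omega(k)$ visits, all non-empty. By thinness, those of their entry gates that have norm at most $D$ are distinct. There are at most $2B$ gates of each height. So the heights total $\Omega(k\rho)$, even after a standard number of them is discarded. Since $C^L\ll\rho$, we conclude that $T_L=\Omega(k\rho)\gg k$. ∎

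## 6. Reduction of $C^{\aleph_0}I$-nets to walks in the quadrant

Given a net, let $B$ exceed the sum of the largest constant in a precondition and the largest entry of any $u_1$ or $u_2$. Whether a flip applies at $x$ then depends only on the numbers $\min(x_i,B)$. If $x_i\ge B$, no statement that bounds $x_i$ from above applies.

### 6.1. Three goods

With three goods, a minimal cycle turns out to be short compared with the multi-sets on it. It can therefore be cut into a few pieces, on each of which one good is never scarce.

**Proposition 3.** *Satisfiability is decidable for nets on three goods.*

*Proof.* Let $G$ consist of the vectors $-e_i$, and of the vectors $u_2-u_1$ of the statements that have only $\ge$ constraints. If a non-trivial non-negative combination of $G$ vanishes, then there is a cycle through any sufficiently large multi-set. Otherwise Gordan's theorem gives a standard integer vector $w$ with $w\cdot v<0$ for all $v\in G$. In particular, all entries of $w$ are positive.

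Suppose that the net has a cycle in $\mathfrak M$. By Lemma 1 it suffices to find a standard cycle, so we may assume that $w$ exists. Take a cycle with the fewest CI flips. Every such cycle has the following property.

$(\ast)$ *Two multi-sets on the cycle are incomparable if both arcs between them contain a CI flip.*

Otherwise the arc from the larger to the smaller could be replaced by losses.

*The cycle is short.* Start the cycle at a multi-set of least norm $r$. Call a CI flip *marginal* if it starts in one of the $3B$ planes $x_i=q$ with $q<B$. Every other flip lowers $w\cdot x$ by at least 1, and a marginal flip raises it by $O(1)$. So after $j$ marginal flips the norm is $O(r+j)$.

By $(\ast)$, the starting points of the CI flips in one plane form an antichain. An antichain in $\mathbb N^2$ that contains $x$ has at most $2\|x\|+1$ elements. Order the planes by the time of their first CI flip, and let $N_h$ count the CI flips from the first $h$ planes. The first CI flip from plane $h+1$ is preceded by at most $N_h$ marginal flips. Therefore
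$$N_{h+1}=O(r+1+N_h).$$
There are only $3B$ planes, so the cycle has $O(r+1)$ marginal flips. As $w\cdot x$ returns to its initial value, it has $O(r+1)$ flips in all. If $r$ is standard, the cycle is standard and we are done.

*The cycle consists of a few planar walks.* Let $r$ be infinite. Cut the cycle into a standard number of pieces of at most $r/(2B)$ flips each, one of the pieces being a single CI flip. In each piece choose a good whose initial multiplicity $z$ is at least $r$. This multiplicity stays at least $B$ throughout the piece.

The other two goods carry a planar system. Its steps are the losses of these two goods and the statements that do not bound the chosen good from above. Omitting the losses of the chosen good, the piece projects to a walk with some profile $(p,p',n)$. Let $\zeta(n)$ be the effect of $n$ on the chosen good, $z'$ its final multiplicity, and $|n|$ the number of steps. Then
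$$z\ge B(|n|+1),\qquad 0\le z'\le z+\zeta(n).\tag{2}$$
Conversely, whenever (2) holds, any walk with profile $(p,p',n)$ lifts to a sequence of flips from $(p,z)$ to $(p',z')$. The losses of the chosen good are placed at the end.

Each projected walk is thin. This is clear for the single flip. For another piece, suppose that a walk with the same profile repeats a point, and substitute its lift for the piece. The new cycle has the same number of CI flips, and the repetition gives two comparable multi-sets on it. One arc between them contains the single flip. The other also contains a CI flip, since losses alone cannot return to a point. This contradicts $(\ast)$.

By Proposition 2, all projected walks are tame. Their profiles and the numbers $z,z'$ satisfy a standard Presburger condition: (2) holds for each piece, the endpoints match cyclically, and some $n$ is non-zero. By Lemma 2(1) and (2), the same condition is satisfied by profiles of standard walks and standard numbers. The lifts of these walks form a standard cycle. ∎

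### 6.2. Two capped goods

A *weighted* planar system assigns to each step a weight in $\mathbb Z^\nu$. The weight $\mathrm{wt}(\omega)$ of a walk $\omega$ is the sum of the weights of its steps. A *zero cycle* is a non-empty closed walk of weight zero.

A zero cycle need not be thin, since it may have to repeat loops many times. As in the work of Kosaraju and Sullivan on finite graphs [11], we use the fact that the weights of the relevant loops positively span a linear subspace.

**Proposition 4.** *It is decidable whether a weighted planar system has a zero cycle, with $\nu$ part of the input.*

*Proof.* Suppose that there is a zero cycle in $\mathfrak M$. Being a zero cycle is a Presburger condition on the profile. By Lemmas 1 and 2, it suffices to find a tame zero cycle.

Let $p_0$ be a point of least norm among all points on zero cycles. If its norm is infinite, then every zero cycle is thin and we are done. So let $p_0$ be standard.

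*Step 1: reversible walks.* Call a walk $\omega$ *reversible* if it has a *return* $\bar\omega$, i.e. a walk from its last point to its first point that passes through $p_0$ and has weight $-\mathrm{wt}(\omega)$. This depends only on the endpoints and the weight of $\omega$. Factors, concatenations and returns of reversible walks are reversible. In particular, any two points on reversible walks are joined by a reversible walk. We also have the following.

$(\dagger)$ *If $\omega$ is reversible, and $\omega',\omega''$ have the same endpoints as $\omega$ and satisfy $\mathrm{wt}(\omega')+\mathrm{wt}(\omega'')=2\,\mathrm{wt}(\omega)$, then $\omega'$ is reversible.*

Indeed, $\bar\omega\,\omega''\bar\omega$ is a return for $\omega'$.

Applying $(\dagger)$ to the deletion and the doubling of a closed factor, we see that deleting a closed factor preserves reversibility. So a shortest reversible walk between two points repeats no point. Every walk with the same profile is again a shortest reversible walk. Such walks are therefore thin, and tame by Proposition 2.

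*Step 2: generators.* Call a strand *inner* if it begins with a source and finishes with a sink. For each such pair of ends that has a window in some reversible run, fix a shortest such window. Together with its two adjoining legs, it spans a reversible run. We call this run a *frame* if it has a standard number of legs. Choose an infinite $L_0$ smaller than the lengths of all the other fixed windows.

Let $\mathcal S$ be the set of weights of integral inner strands with at most $L_0$ gates in reversible runs. By Lemma 6, any sum of elements of $\mathcal S$ can be added to the total weight of the frames. The enlarged frames keep their endpoints, and they are tame because they have a standard number of legs.

Call a reversible closed walk *irreducible* if its weight is not a (possibly empty) sum of weights of shorter reversible closed walks and of elements of $\mathcal S$. By induction on length, the weight of every reversible closed walk is a sum of weights of irreducible walks and elements of $\mathcal S$. Rotations of an irreducible walk are irreducible, and so are walks with the same profile. An irreducible walk cannot leave a point twice, since it would then split into two shorter reversible closed walks. So irreducible walks are thin.

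*Step 3: every irreducible $\gamma$ has a rotation all of whose powers $\gamma^N$ are tame.* If $\gamma$ contains a standard point $p$, start it there. By Proposition 2, its step counts are near the set of step counts of standard closed walks at $p$. This set is closed under addition, so Lemma 2(3) applies.

Otherwise $\gamma$ avoids the corner. If all its non-deep points have the same small coordinate, then $\gamma^N$ is tame by Lemma 5. In the remaining case, we rotate and straighten $\gamma$ as in the proof of that lemma. It becomes a run that begins with a visit and ends with a crossing back to its first gate. Then $\gamma^N$ is a periodic run, and all its heights are at least some infinite $D$.

We apply Lemma 8. Consider a sub-run of $\gamma^N$ with an infinite number $k$ of legs. Choose an infinite $L\le L_0$ with $L^L\le\min(k,D)$. Take a decomposition and merge the short strands of the same shape. We claim that each short inner strand is less than $L+1$ times the least integral strand $\varsigma$ of its shape.

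Suppose not, and consider the translates of $\varsigma$ by whole periods in the unending repetition of $\gamma$. Each leg is used by at most $L+1$ translates, and each of these takes at most a fraction $1/(L+1)$ of any coefficient of that leg. So all translates can be removed at once. This leaves the repetition of a closed walk $\gamma'$ with
$$\mathrm{wt}(\gamma)=\mathrm{wt}(\gamma')+\mathrm{wt}(\varsigma),\qquad \mathrm{wt}(\varsigma)\in\mathcal S.$$
The walk $\gamma'$ is shorter than $\gamma$, because a source has non-zero step counts.

Now take a high power of $\gamma$ and a long block of consecutive translates of $\varsigma$ in it. Removing the block and adding the block give two walks with the same endpoints as this power. By $(\dagger)$ the first is reversible. It has $\gamma'$ as a factor, so $\gamma'$ is reversible. This contradicts the irreducibility of $\gamma$ and proves the claim.

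The short inner strands thus have total size at most $kC^L$. The other short strands meet only the first $L$ and the last $L$ gates. Hence
$$T_L\ge(k-2L)D-kC^L\gg k.$$
So the sub-run is rich, and $\gamma^N$ is tame.

*Step 4: a tame zero cycle.* The set of weights of reversible closed walks is closed under negation. So the rational cone $W$ that it generates is a linear subspace. Apply Carathéodory's theorem to the vectors of a basis of $W$ and to their negatives. We obtain at most $2\nu^2$ irreducible walks $\gamma_j$ such that every vector of $W$ is a non-negative combination of their weights and of elements of $\mathcal S$. Rotate them as in Step 3.

Let $\gamma_0$ be a reversible closed walk at $p_0$ that begins with a step of a zero cycle, traverses every frame, and passes through the first point of every $\gamma_j$. We link these items by shortest reversible walks, so $\gamma_0$ is tame. Since $-\mathrm{wt}(\gamma_0)\in W$, clearing denominators gives
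$$N_0\,\mathrm{wt}(\gamma_0)+\sum_{j\geq 1}N_j\,\mathrm{wt}(\gamma_j)+s=0,$$
where $N_0\ge1$, $N_j\ge0$, and $s$ is a sum of elements of $\mathcal S$.

Traverse $\gamma_0$ exactly $N_0-1$ times. This walk is tame by Lemma 2(3), because $p_0$ is standard. Then traverse $\gamma_0$ once more, inserting the powers $\gamma_j^{N_j}$ and enlarging the frames by total weight $s$. The result is a zero cycle, and it is a concatenation of a standard number of tame walks. ∎

**Proposition 5.** *Satisfiability is decidable for nets with at most two capped goods.*

*Proof.* Let the capped goods be among the first two. Form a planar system whose steps are the statements and the losses, keeping only the conditions and the effects on these two goods. The weight of a step is its effect on the other goods.

A cycle of the net projects to a zero cycle. Conversely, the other goods are subject only to lower bounds. So a zero cycle lifts to a cycle of the net if we start with enough of each of them. Now apply Proposition 4. ∎

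Theorem 1 follows from Propositions 1, 3 and 5. Adding unused goods does not affect satisfiability, so the theorem covers every combination of the two parameters. It also determines when confined reasoning suffices for satisfiability.

**Corollary 1.** *For finite nets on $d$ goods of which at most $\kappa$ are capped, the following are equivalent.*

1. *$d\le3$ or $\kappa\le2$.*
2. *Satisfiability is decidable.*
3. *From a net one can compute a multi-set $M$ such that the net is satisfiable iff it is c-consistent w.r.t. $M$.*

*Proof.* The first two conditions are equivalent by Theorem 1. The third implies the second, since c-consistency is a property of a finite graph. For the converse, first decide satisfiability. If the net is satisfiable, any $M$ will do. Otherwise search for a cycle and let $M$ contain all its multi-sets. ∎

## 7. Structural termination of reset Petri nets

A transition of a *reset Petri net* has vectors $u_1,u_2\in\mathbb N^d$ and a set $Z$ of places. At a marking $x\ge u_1$ it subtracts $u_1$, empties the places in $Z$, and adds $u_2$. A place is *resettable* if it lies in $Z$ for some transition. The net is *structurally terminating* if no marking admits an infinite firing sequence. We can now say exactly where the undecidability found by Mayr [13] begins.

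**Corollary 2.** *Structural termination of reset Petri nets with $d$ places, at most $\kappa$ of them resettable, is decidable iff $d\le3$ or $\kappa\le2$. For $\kappa\le2$ the procedure is uniform in $d$.*

*Proof.* To each transition associate the statement $P^+:u_1\vartriangleright u_2$, where $P^+$ says that $x_i=0$ for all $i\in Z$. Here $u_1$ and $u_2$ may be zero or have overlapping supports, but the proofs of Propositions 3 and 5 never use those restrictions.

A firing is a sequence of losses followed by a CI flip. By Dickson's lemma, an infinite firing sequence passes from some marking to one that is at least as large. Further losses then close a cycle. Conversely, every CI flip is a firing, and firing is monotone in the marking. So the transitions of a cycle can be repeated forever without the losses. Structural termination is thus the absence of cycles, and the decidable cases follow.

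In Proposition 1 every constraint has the form $x_i=a$. Replace it by $x_i=0$, and add $ae_i$ to both $u_1$ and $u_2$. The flips do not change, and the statements now come from a reset Petri net with four places, three of them resettable. ∎

## 8. Conclusion & future work

We have determined when satisfiability of finite $C^{\aleph_0}I$-nets is decidable, in terms of the number of goods and the number of capped goods. A specification that bounds at most two goods from above can always be checked, however many goods it mentions, and so can any specification on three goods. For every other choice of the two parameters, no computable confinement detects all inconsistencies.

Our procedures search for proofs and give no useful bound on the running time or on the size of the confinement. The complexity of both decidable cases remains open, and we do not know whether it is elementary. It would also be interesting to know whether Proposition 4 extends from zero cycles to walks with prescribed endpoints and weight. The proof given here does not, since it relies on being free to repeat a closed walk. Finally, the purely qualitative preconditions discussed in [4], such as "more apples than oranges", are not threshold guards and would need a separate analysis.
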